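# Minimax exponents for uniform estimation under nonlinear dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a regression function $r=g\circ h$ on a $p$-dimensional cube, where $h$ consists of $d$ unknown $\gamma$-Hölder features and $g$ is an unknown $\beta$-Hölder link. The design density is known and bounded away from zero and infinity, the noise is sub-Gaussian of known level $\sigma\in[0,1]$, and the loss is the supremum norm on an interior cube. For all $d\le p$ and all $\beta,\gamma>0$, we show that the minimax risk equals $\max\{(\sigma^2/n)^{1/(2+\kappa)},n^{-1/\kappa}\}$ up to a factor $n^{o(1)}$, where

$$\kappa=\max\Big\{\frac p\gamma,\ \frac p{\beta\gamma},\ \frac{d+(p-d)/\gamma}{\beta},\ \frac{p+d-1}{2\beta}\Big\}.$$

This exponent is attained without knowing $d$. The last term is caused by critical points of $h$ and disappears under a rank condition. For one feature, in white noise, Juditsky, Lepski and Tsybakov (2009) proved a lower bound and matched it when $\beta,\gamma\le2$. We obtain the exponent in all remaining cases and identify exactly when it differs from theirs. The upper bound rests on an identity in the group ring of a nilpotent group.

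**Index Terms** – Regression estimation, dimension reduction, composite functions, supremum norm, minimax rates, noiseless recovery.

**AMS Classification** – 62G08, 62G20.

**Contents** – 1 Introduction. 2 Model and statistical methodology. 3 Results. 4 Proofs. A Appendix.

## 1 Introduction

### 1.1 The curse of dimensionality and the choice of loss

Consider the estimation of $r(x)=\mathbb E(Y|X=x)$ from $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. If $r$ is only known to be $\beta$-Hölder, the optimal rate is $n^{-\beta/(2\beta+p)}$. Up to a logarithm, this holds whether the error is measured in $\mathbb L^2$ or uniformly (Stone, 1982). If $r$ depends on $d$ unknown linear features, then $d$ replaces $p$ for both losses (see Goldenshluger and Lepski, 2009, and, for pointwise estimation with one feature, Lepski and Serdyukova, 2014).

Paris (2014) proposed to allow nonlinear features, that is,

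$$r=g\circ h,\qquad h:\mathbb R^p\to\mathbb R^d. \tag{1.1}$$

He called the least admissible $d$ the reduced dimension. Under entropy and smoothness conditions, he proved that the $d$-dimensional rate remains attainable in $\mathbb L^2$ up to a logarithm, and he studied adaptation to $d$. His second example is the class of $\gamma$-Hölder features. For that class, the optimal $\mathbb L^2$ rate is $n^{-1/(2+e)}$ up to logarithms, with

$$e=\max\{p/\gamma,\ p/(\beta\gamma),\ d/\beta\} \tag{1.2}$$

(Baraud and Birgé, 2014; Schmidt-Hieber, 2020; see Kohler and Langer, 2021, and Nagler and Langer, 2026, for more general compositions). Sufficiently smooth features therefore remove $p$ from the exponent.

An $\mathbb L^2$ bound gives no guarantee for the prediction made at a particular $x$. It is natural to ask how much of the benefit of (1.1) remains when accuracy is required at every point.

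### 1.2 Uniform estimation under nonlinear dimension reduction

The closest earlier work is that of Juditsky, Lepski and Tsybakov (2009), who treated $d=1$ in Gaussian white noise. For all $\beta,\gamma>0$, they proved a lower bound of order $(\ln n/n)^{1/(2+\kappa')}$ in the supremum norm, where, in our notation,

$$\kappa'=\max\Big\{\frac p\gamma,\ \frac p{\beta\gamma},\ \frac{1+(p-1)/\gamma}{\beta}\Big\}. \tag{1.3}$$

They constructed estimates attaining it when $\beta,\gamma\le2$. To our knowledge, the range $\gamma>\max(2,\beta)$ has remained open, as has the case of several features. Yet $\gamma$ must be large for (1.2) to be free of $p$.

We determine the minimax exponent for all $d$, $\beta$ and $\gamma$, in white noise and in regression with a known design density bounded above and below. The loss is taken on an interior cube. In regression, the noise level may be arbitrarily small or zero. The result is that $d$ in (1.2) must be replaced by

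$$d+\max\Big\{\frac{p-d}{\gamma},\ \frac{p-d-1}{2}\Big\}.$$

In particular, however smooth the features are, the uniform rate is no better than that of a problem in dimension $(p+d-1)/2$. If $\gamma>1$ and the Jacobian of $h$ has full rank uniformly, the second term in the maximum disappears.

The difficulty lies in the upper bound. If $h$ were known, we would average the responses along its level sets. Since it is not, averages along two competing families of level sets must be compared. For $\gamma\le2$ these sets are flat at the relevant scale, so the averages are convolutions and commute. The selection rule of Juditsky, Lepski and Tsybakov (2009) relies on this commutativity. For $\gamma>2$ curvature matters, and motions along the two families no longer commute.

We use the fact that small motions generate a group that is nilpotent up to a negligible error. A theorem of Hall (1954) then yields an identity that replaces commutativity. A further argument handles features with different degrees of degeneracy. Commutators of flows are a classical tool in harmonic analysis (Nagel, Stein and Wainger, 1985; Tao and Wright, 2003), although we use no result from those papers.

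### 1.3 Organization of the paper

Section 2 presents the model, the kernels and the estimate. Section 3 states the results and Section 4 proves them. The Appendix recalls a standard approximation.

## 2 Model and statistical methodology

### 2.1 The model

Let $\mathcal X=[-2,2]^p$ and $\|f\|_*=\sup_{x\in[-1,1]^p}|f(x)|$. For $\alpha>0$, let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$, and set

$$\|f\|_\alpha=\max_{|m|\le\lfloor\alpha\rfloor}\sup|\partial^mf|+\max_{|m|=\lfloor\alpha\rfloor}\sup_{x\ne x'}\frac{|\partial^mf(x)-\partial^mf(x')|}{|x-x'|^{\alpha-\lfloor\alpha\rfloor}}.$$

Fix $\beta,\gamma,L>0$. For $1\le\ell\le p$, let $\mathcal F_\ell$ be the set of functions $g\circ h$, where $g:\mathbb R^\ell\to\mathbb R$ satisfies $\|g\|_\beta\le L$ and $h:\mathcal X\to\mathbb R^\ell$ satisfies $\max_i\|h_i\|_\gamma\le L$. These classes increase with $\ell$, and the reduced dimension is $d=\min\{\ell:r\in\mathcal F_\ell\}$.

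Fix a density $\mu$ on $\mathcal X$ with $0<\mu_0\le\mu\le\mu_1<\infty$. For $\sigma\in[0,1]$, let $\mathcal D_\ell(\sigma)$ be the set of laws of $(X,Y)$ such that:

(a) $X$ has density $\mu$;

(b) $\mathbb E\big(e^{t(Y-r(X))}\,\big|\,X\big)\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$;

(c) $r\in\mathcal F_\ell$.

The quantities $\mu,\sigma,\beta,\gamma,L$ are known, and $\sigma$ may depend on $n$. We set

$$\kappa_\ell=\max\Big\{\frac p\gamma,\ \frac p{\beta\gamma},\ \frac{\ell+(p-\ell)/\gamma}{\beta},\ \frac{p+\ell-1}{2\beta}\Big\},\qquad \upsilon_{n,\ell}=\max\Big\{\Big(\frac{\sigma^2}n\Big)^{\frac1{2+\kappa_\ell}},\ n^{-\frac1{\kappa_\ell}}\Big\}. \tag{2.1}$$

Both are nondecreasing in $\ell$. (When $\gamma<1$, the maximum defining $\kappa_\ell$ is attained by one of its first two terms.)

### 2.2 Local models and common kernels

Let $\rho\in(0,1)$ be a target accuracy, and put $\omega=\rho^{1/\beta}$. Let $\mathcal P_\ell$ be the finite set of polynomial maps $\mathbb R^p\to\mathbb R^\ell$ of degree at most $\lfloor\gamma\rfloor$ with coefficients in $[-L,L]\cap(\rho\wedge\omega)\mathbb Z$.

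For $P\in\mathcal P_\ell$, the *local model* $\mathcal F_\ell(x_0,P)$ consists of those $g\circ h\in\mathcal F_\ell$ for which each Taylor coefficient of $h(x_0+\cdot)$ at $0$, up to order $\lfloor\gamma\rfloor$, is within $\rho\wedge\omega$ of the corresponding coefficient of $P$. For each $x_0$, these models cover $\mathcal F_\ell$. Our main tool says that any two of them share a kernel.

**Proposition 2.1.** *Fix $\ell$ and $\epsilon>0$. There exist $C,\rho_0>0$ such that, for all $\rho\le\rho_0$ and $P,P'\in\mathcal P_\ell$, there is a Borel function $K_{P,P'}$, supported in $\{|x|\le C\rho^{1/(\beta\gamma)}\}$, with*

$$\int|K_{P,P'}|\le C,\qquad \sup|K_{P,P'}|\le\rho^{-\kappa_\ell-\epsilon},$$

*and with the following property. For every $x_0\in\mathcal X$ at distance more than $C\rho^{1/(\beta\gamma)}$ from the boundary, and every $f\in\mathcal F_\ell(x_0,P)\cup\mathcal F_\ell(x_0,P')$,*

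$$\Big|f(x_0)-\int K_{P,P'}(x-x_0)f(x)\,\mathrm dx\Big|\le\rho^{1-\epsilon}.$$

### 2.3 Estimation of the regression function

Write $\kappa=\kappa_\ell$ and fix $0<\delta<1/(2\kappa+4)$. Take the kernels of Proposition 2.1 with

$$\rho=n^\delta\upsilon_{n,\ell},\qquad \epsilon=\delta\kappa\min(1,\kappa/3).$$

Split the sample into $I=\lceil4/(\delta\kappa^2)\rceil$ blocks of equal size $n'$, discarding fewer than $I$ observations. Put $\mathcal X_i=[-2+i/I,\,2-i/I]^p$. Choose a grid $\Gamma_i\subset\mathcal X_i$, of cardinality polynomial in $1/\rho$, such that each point of $\mathcal X_i$ is within $\rho^{1/((\beta\wedge1)(\gamma\wedge1))}$ of $\Gamma_i$.

Start from $\hat r^{(0)}=0$. At stage $i$, for $x_0\in\Gamma_i$, compute

$$\hat m_{P,P'}(x_0)=\int K_{P,P'}(x-x_0)\,\hat r^{(i-1)}(x)\,\mathrm dx+\frac1{n'}\sum_{j\in\text{block }i}\frac{K_{P,P'}(X_j-x_0)}{\mu(X_j)}\big(Y_j-\hat r^{(i-1)}(X_j)\big),$$

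and set

$$\hat r^{(i)}(x_0)=\min_{P\in\mathcal P_\ell}\ \max_{P'\in\mathcal P_\ell}\ \hat m_{P,P'}(x_0). \tag{2.2}$$

Truncate these values to $[-L,L]$ and extend them to $\mathcal X$ using the nearest grid point. The estimate is $\hat r_\ell=\hat r^{(I)}$.

Combining pairwise linear estimates is a known way to estimate a functional over a union of models (Cai and Low, 2004; Juditsky and Nemirovski, 2020). Each stage uses the previous one as a control variate, which reduces the error caused by the random design when $\sigma$ is small.

## 3 Results

### 3.1 Performance of the estimates $\hat r_\ell$

**Theorem 3.1.** *Let $1\le\ell\le p$, $\beta,\gamma>0$, $0<\delta<1/(2\kappa_\ell+4)$ and $A>0$. There exist $C$ and $n_0$ such that, for all $n\ge n_0$ and $\sigma\in[0,1]$,*

$$\sup_{\mathcal D_\ell(\sigma)}\mathbb P\big(\|\hat r_\ell-r\|_*>Cn^{2\delta}\upsilon_{n,\ell}\big)\le n^{-A}\quad\text{and}\quad\sup_{\mathcal D_\ell(\sigma)}\mathbb E\|\hat r_\ell-r\|_*\le Cn^{2\delta}\upsilon_{n,\ell}.$$

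The exponent cannot be improved, even at a single point.

**Theorem 3.2.** *Let $1\le\ell\le p$ and $\beta,\gamma>0$. There exists $c>0$ such that, for all $n\ge1$ and $\sigma\in[0,1]$,*

$$\inf_{\tilde r}\sup_{\mathcal D_\ell(\sigma)}\mathbb E|\tilde r(0)-r(0)|\ge c\,\upsilon_{n,\ell},$$

*where $\tilde r$ ranges over all estimates.*

**Remarks** – (1) Since $\delta$ can be arbitrarily small, the minimax risk is $n^{o(1)}\upsilon_{n,\ell}$, both at the origin and in $\|\cdot\|_*$. For $\sigma=0$, the optimal error of recovery from exact values at random points is $n^{-1/\kappa_\ell+o(1)}$.

(2) The first two terms of $\kappa_\ell$ already occur in (1.2). The third corresponds to displacing a short piece of a level set of $h$. The fourth corresponds to a level set that shrinks to a point, and it is present even for one known quadratic map $h$.

(3) We do not identify the factor $n^{o(1)}$, and we do not treat an unknown design density. As in Juditsky, Lepski and Tsybakov (2009), the loss is restricted to the interior. Near a corner, even a linear feature has very small level sets.

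### 3.2 Features of full rank, and the white noise model

Suppose that $\gamma>1$ and $0<a_0\le L/24$. Let $\mathcal D^\circ_\ell(\sigma)$ be defined as $\mathcal D_\ell(\sigma)$, with the added requirement that all $\ell$ singular values of $Dh(x)$ be at least $a_0$ for every $x\in\mathcal X$. Set

$$\kappa^\circ_\ell=\max\Big\{\frac p\gamma,\ \frac{\ell+(p-\ell)/\gamma}{\beta}\Big\}.$$

**Theorem 3.3.** *Under these conditions, Theorems 3.1 and 3.2 hold for $\mathcal D^\circ_\ell(\sigma)$ with $\kappa^\circ_\ell$ in place of $\kappa_\ell$. The estimate is that of Section 2.3, with the polynomials and kernels specified in Section 4.4.*

**Theorem 3.4.** *Let $1\le\ell\le p$ and $\beta,\gamma>0$. Suppose that we observe $\mathrm dZ=f\,\mathrm dx+n^{-1/2}\mathrm dW$ on $\mathcal X$, where $W$ is a Brownian sheet. Then*

$$\inf_{\tilde f}\sup_{f\in\mathcal F_\ell}\mathbb E\|\tilde f-f\|_*=n^{-1/(2+\kappa_\ell)+o(1)}.$$

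**Remark** – Compare $\kappa_1$ with (1.3). The lower bound of Juditsky, Lepski and Tsybakov (2009) has the correct exponent unless

$$p\ge3\quad\text{and}\quad\gamma>\max\Big\{2\beta,\ \frac{2(p-1)}{p-2}\Big\}.$$

In that region, the minimax risk exceeds their bound by a power of $n$.

**Example** – Take $p=10$, $d=1$, $\beta=1$, $\gamma=10$ and $\sigma=1$. Up to factors $n^{o(1)}$, the optimal rates are as follows.

| Model | Loss | Rate |
|---|---|---|
| One feature | $\mathbb L^2$ | $n^{-1/3}$ |
| One feature, gradient bounded away from zero | uniform | $n^{-10/39}$ |
| One feature | uniform | $n^{-1/7}$ |
| Lipschitz $r$, no structure | uniform | $n^{-1/12}$ |

### 3.3 Dimension adaptivity

Following the principle of Lepski (1991), define

$$\hat d=\min\big\{\ell:\ \|\hat r_\ell-\hat r_k\|_*\le2n^{3\delta}\upsilon_{n,k}\ \text{ for all }\ell\le k\le p\big\},\qquad\hat r=\hat r_{\hat d}.$$

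**Theorem 3.5.** *Let $0<\delta<1/(2\kappa_p+4)$. There exist $C$ and $n_0$ such that, for all $n\ge n_0$, $\sigma\in[0,1]$ and $1\le d\le p$,*

$$\sup_{\mathcal D_d(\sigma)}\mathbb E\|\hat r-r\|_*\le Cn^{3\delta}\upsilon_{n,d}.$$

**Remark** – No separation between $r$ and $\mathcal F_{d-1}$ is required.

## 4 Proofs

### 4.1 Proof of Proposition 2.1

We translate $x_0$ to $0$, write $\kappa=\kappa_\ell$, and put

$$\theta=\rho^{\epsilon/(3p+\beta+1)}.$$

Fix an integer $N\ge\beta\gamma$, independent of $\rho$, such that $\theta^N\le\rho\omega$. The constants $c,C$, and those implicit in $O(\cdot)$, depend only on $p,\beta,\gamma,L,\epsilon$. Throughout, $\rho$ is sufficiently small.

Balls $B(0,R)$ are taken in $\mathbb C^p$. Holomorphic maps are always assumed real at real points, and identities involving $O(\rho)$ are asserted at real points.

We first prove an identity for two families of translations (Lemmas 4.1 and 4.2). We then apply it to polynomial features (Lemmas 4.3 to 4.5), and finally pass to Hölder features.

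#### An identity for two families of translations

Let $\mathbb F$ be the free group on $\mathsf a,\mathsf b$, and let $\mathbb G$ be its largest nilpotent quotient of class $N$. The *height* of a word is the sum of the exponents of $\mathsf a$. It defines a homomorphism $\mathbb G\to\mathbb Z$.

**Lemma 4.1.** *There exist $\eta,\xi\in\mathbb Z[\mathbb F]$, with $\eta$ supported on words of positive height, such that $(1-\eta)(1-\mathsf b)^N$ and $\xi(1-\mathsf a)^N$ have the same image in $\mathbb Z[\mathbb G]$.*

**Proof** – We use two classical facts. Subgroups of a finitely generated nilpotent group are finitely generated, and the integral group ring of such a group is left Noetherian (Hall, 1954).

Let $\mathbb H\subset\mathbb G$ be the kernel of the height, so that $\mathbb Z[\mathbb G]=\bigoplus_j\mathbb Z[\mathbb H]\mathsf a^j$. The left module

$$\mathbb M=\mathbb Z[\mathbb G]\big/\mathbb Z[\mathbb G](1-\mathsf a)^N$$

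is generated over $\mathbb Z[\mathbb H]$ by $1,\mathsf a,\dots,\mathsf a^{N-1}$. Hence it is a Noetherian $\mathbb Z[\mathbb H]$-module.

Let $\zeta\in\mathbb M$ be the class of $(1-\mathsf b)^N$. The submodules $\mathbb M_i=\sum_{j\ge-i}\mathbb Z[\mathbb H]\mathsf a^j\zeta$ increase with $i$, so $\mathsf a^{-i}\zeta\in\mathbb M_{i-1}$ for some $i$. Multiply on the left by $\mathsf a^i$. Since $\mathbb H$ is normal, we get $\zeta=\eta\zeta$ for some $\eta\in\sum_{j\ge1}\mathbb Z[\mathbb H]\mathsf a^j$. This means that $(1-\eta)(1-\mathsf b)^N=\xi(1-\mathsf a)^N$ for some $\xi\in\mathbb Z[\mathbb G]$. It remains to lift $\eta$ and $\xi$ to $\mathbb Z[\mathbb F]$. □

Fix such $\eta$ and $\xi$, and write

$$\eta(1-\mathsf b)^N=\sum_ic_i\mathsf w_i,\qquad b_j=(-1)^{j+1}\binom Nj.$$

All the words $\mathsf w_i$ have positive height.

An *$R$-chart* is a holomorphic map $\psi:B(0,R)\to\mathbb C^p$ with $\|D\psi-\mathrm{Id}\|\le1/4$. Such a map is injective, and its image contains the ball of radius $3R/4$ about $\psi(0)$. Its *translations*

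$$A_t(x)=\psi^{-1}(\psi(x)+t),\qquad |x|,|t|<R/4,$$

are holomorphic in $(x,t)$. They satisfy $|A_t(x)-x|\le2|t|$ and, locally, $A_t\circ A_{t'}=A_{t+t'}$.

Given translations $A_t$ and $B_{t'}$ of two charts, let $\Phi_{\mathsf w}$ be the map obtained by reading the word $\mathsf w$ from left to right and applying $A_{\pm t}$ for $\mathsf a^{\pm1}$ and $B_{\pm t'}$ for $\mathsf b^{\pm1}$. Put $\mathsf wF=F\circ\Phi_{\mathsf w}$. Then $(\mathsf w\mathsf v)F=\mathsf w(\mathsf vF)$, and we extend this notation linearly to $\mathbb Z[\mathbb F]$.

**Lemma 4.2.** *Consider two $R$-charts, with $R\le1$, and real vectors $t,t'$ of length $O(\theta R)$.*

(i) *On $B(0,R/16)$ we have $\Phi_{\mathsf w_i}(x)=x+O(\theta R)$ and $D\Phi_{\mathsf w_i}=\mathrm{Id}+O(\theta)$. The same holds for $B_{jt'}$, $1\le j\le N$. For fixed $t'$, the map $t\mapsto\Phi_{\mathsf w_i}(0)$ shrinks distances by at most a factor $2$.*

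(ii) *Let $F$ be $O(1/\omega)$-Lipschitz on the real points of $B(0,R)$. Suppose that either $(1-\mathsf a)^NF$ or $(1-\mathsf b)^NF$ is $O(\rho)$ on $B(0,R/8)$. Then, on $B(0,R/16)$,*

$$F=\sum_{j=1}^Nb_j\,F\circ B_{jt'}+\sum_ic_i\,F\circ\Phi_{\mathsf w_i}+O(\rho). \tag{4.1}$$

**Proof** – Only finitely many words occur, and they depend only on $N$. For each of them, $\Phi_{\mathsf w}(x)-x$ is holomorphic for $|x|<R/8$ and $|t|,|t'|<cR$, and is bounded there by $C(|t|+|t'|)$. Cauchy's estimates give the first assertions of (i). They also bound the second derivatives in $(t,t')$ by $C/R$ on a smaller domain.

At $t=t'=0$, the $t$-derivative of $\Phi_{\mathsf w_i}(0)$ is $m\,D\psi(0)^{-1}$, where $m\ge1$ is the height of $\mathsf w_i$ and $\psi$ is the first chart. This matrix has smallest singular value at least $4/5$. The derivative changes by $O(\theta)$ over the range considered, which proves (i).

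Identity (4.1) says that $(1-\eta)(1-\mathsf b)^NF=O(\rho)$. This is immediate if $(1-\mathsf b)^NF=O(\rho)$. In the other case, $\xi(1-\mathsf a)^NF=O(\rho)$. By Lemma 4.1, the difference of the two operators is an integer combination of terms $\mathsf w-\mathsf w'$, where $\mathsf w$ and $\mathsf w'$ are equal in $\mathbb G$. It suffices to show that

$$|\Phi_{\mathsf w}(x)-\Phi_{\mathsf w'}(x)|\le CR\,\theta^{N+1}, \tag{4.2}$$

since then $(\mathsf w-\mathsf w')F=O(\theta^N/\omega)=O(\rho)$.

Replace $t,t'$ by $zt,zt'$, with $z\in\mathbb C$. As a power series in $z$, composition with $A_{zt}$ is the operator $\exp(zV)$, where $V$ is the vector field $(D\psi)^{-1}t$. The same applies to $B_{zt'}$. Let $\mathcal R$ be the ring of holomorphic differential operators. Modulo $z^{N+1}$, both series belong to the group $1+z\mathcal R[z]$.

This group is nilpotent of class at most $N$, because the commutator of $1+O(z^i)$ and $1+O(z^j)$ is $1+O(z^{i+j})$. So $\mathsf w$ and $\mathsf w'$ define the same operator modulo $z^{N+1}$. Applying it to the coordinate functions shows that $\Phi_{\mathsf w}(x)-\Phi_{\mathsf w'}(x)$ vanishes to order $N+1$ at $z=0$. This difference is holomorphic and bounded by $CR$ for $|z|<c/\theta$. Schwarz's lemma at $z=1$ gives (4.2). □

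#### Polynomial features

Set

$$\tau_0=\theta^2\min\{(\rho\wedge\omega)^{1/\gamma},\ \omega^{1/2}\}. \tag{4.3}$$

Until the end of Lemma 4.5, fix a scale $\tau\in[\omega,\tau_0]$, and define

$$w=\min\{\omega,\ \rho\tau^{1-\beta}\}^{1/\gamma},\qquad R_0=\min\{w,\omega^{1/2}\},\qquad\mathbf B=B(0,\theta R_0).$$

Thus $w^\gamma=\omega$ if $\beta\le1$, and $w^\gamma=\rho\tau^{1-\beta}$ if $\beta>1$. We have

$$w^\gamma\ge\rho\wedge\omega,\qquad\tau\le\theta^2R_0,\qquad\tau^\ell w^{p-\ell}\ge\rho^\kappa. \tag{4.4}$$

Only the last inequality needs comment. For $\beta\le1$ it follows from $\tau\ge\omega$. For $\beta>1$ its left side is monotone in $\tau\in[\omega,\rho^{1/\gamma}]$. It equals $\omega^{\ell+(p-\ell)/\gamma}$ at one endpoint and is at least $\rho^{p/\gamma}$ at the other.

Call a finite measure on $\mathbb R^p$, or a random vector with that law, *spread* if every ball of radius $\tau$ has mass at most

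$$C\theta^{-2p}\tau^p\rho^{-\kappa}.$$

Up to the value of $C$, this property is preserved by maps that shrink distances by at most a constant factor.

An *averaging operator* is an operator $SF=\int F\circ\Phi\ \nu(\mathrm d\Phi)$, where $\nu$ is a signed measure of total variation at most $C$, such that:

- each $\Phi$ is holomorphic on $\mathbf B$, with $|\Phi(0)|\le Cw$ and $\|D\Phi-\mathrm{Id}\|\le C\theta$;
- the image of $|\nu|$ under $\Phi\mapsto\Phi(0)$ is spread.

Mixtures of averaging operators, and sums of a bounded number of them, are averaging operators.

Let $\mathcal E$ be the set of entire functions $G$ on $\mathbb C^\ell$ with $|G(z)|\le e^{|\operatorname{Im}z|/\omega}$. By Cauchy's estimates, they are $O(1/\omega)$-Lipschitz on $\mathbb R^\ell$. Our aim is an averaging operator that reproduces both $\mathcal E\circ P$ and $\mathcal E\circ P'$.

Let $R_0\le R\le w$. A $C$-Lipschitz holomorphic map $Q:B(0,cR)\to\mathbb C^\ell$ *has a cell of size $R$* if there are a $cR$-chart $\psi$, a real matrix $M$ and a spread random vector $t$ such that

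$$\sup_{x\in B(0,cR)}\big|Q(x)-Q(0)-M(\psi(x)-\psi(0))\big|\le C\omega,\qquad|t|\le C\theta^2R,\qquad|Mt|\le C\theta^2\omega. \tag{4.5}$$

In that case, let $F\in\mathcal E\circ Q$ and let $x\in B(0,cR/8)$ be real. For complex $|z|\le1/\theta$, we have $|\operatorname{Im}Q(A_{zt}(x))|\le C\omega$. So $z\mapsto F(A_{zt}(x))$ is holomorphic and bounded by $C$ on that disc. Its $N$-th derivative on $[0,N]$ is $O(\theta^N)$, and therefore

$$(1-\mathsf a)^NF=O(\rho)\quad\text{on }B(0,cR/8). \tag{4.6}$$

This holds for every real $t$ satisfying the last two bounds in (4.5).

**Lemma 4.3.** *Suppose that $Q$ and $Q'$ have cells of sizes $R$ and $R'$, with $\theta\le R/R'\le1/\theta$. Then there is an averaging operator $S$ such that $SF=F+O(\rho)$ on $\mathbf B$ for all $F\in(\mathcal E\circ Q)\cup(\mathcal E\circ Q')$. Its maps send $\mathbf B$ into $B(0,C\theta(R\wedge R'))$.*

**Proof** – Restrict both charts to radius $c(R\wedge R')$, and take the vectors $t,t'$ of the two cells to be independent. Their lengths are $O(\theta(R\wedge R'))$. By (4.6), identity (4.1) holds. Define $SF$ as the expectation of the two sums in (4.1). The points $B_{jt'}(0)$ are spread because $t'$ is. Conditionally on $t'$, the points $\Phi_{\mathsf w_i}(0)$ are spread by Lemma 4.2(i), which also gives the remaining properties. □

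For $P\in\mathcal P_\ell$ and real $y$ with $|y|\le1$, let $a_1(y)\ge\dots\ge a_\ell(y)$ be the singular values of $DP(y)$. Define the continuous function

$$R_P(y)=\min\big\{w,\ \max(a_\ell(y),\omega^{1/2})\big\}\in[R_0,w].$$

**Lemma 4.4.** *If $\ell<p$, then $P(y+\cdot)$ has a cell of size $R_P(y)$, with $M=DP(y)$. If moreover $a_\ell(y)\ge R_P(y)$, the supremum in (4.5) is zero.*

**Proof** – Write $R=R_P(y)$ and $a_i=a_i(y)$. If $a_\ell\ge R$, let $M^+$ be a right inverse of $M$ of norm $1/a_\ell$, and set

$$\psi(x)=x+M^+\big(P(y+x)-P(y)-Mx\big).$$

Then $M\psi(x)=P(y+x)-P(y)$, and $\|D\psi(x)-\mathrm{Id}\|\le C|x|/a_\ell\le1/8$ on $B(0,cR)$. If $a_\ell<R$, then $R\le\omega^{1/2}$, and $\psi(x)=x$ satisfies the first bound in (4.5).

Let $e_1,\dots,e_p$ be orthonormal right singular vectors of $M$, and put $a_i=0$ for $i>\ell$. Set

$$t=\theta^2\sum_{i=1}^pU_i\,m_i\,e_i,\qquad m_i=\min(R,\omega/a_i),$$

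with the $U_i$ independent and uniform on $[-1,1]$. The last two bounds in (4.5) hold. It remains to show that $t$ is spread.

If $R=w$, the last $p-\ell$ coordinates show that a ball of radius $\tau$ has probability at most $(\tau/(\theta^2w))^{p-\ell}$. By (4.4), this is at most $\theta^{-2p}\tau^p\rho^{-\kappa}$.

If $R<w$, then $R=\max(a_\ell,\omega^{1/2})$. Hence $m_\ell\ge\omega/R$, while $m_i\ge c\omega$ for $i<\ell$ and $m_i=R$ for $i>\ell$. Therefore

$$\prod_im_i\ge c\,\omega^\ell R^{p-\ell-1}\ge c\,\omega^{(p+\ell-1)/2}\ge c\rho^\kappa,$$

and the density of $t$ is at most $C\theta^{-2p}\rho^{-\kappa}$. □

The cells of $P$ and $P'$ may have very different sizes, in which case Lemma 4.3 does not apply directly. We then move along a level set of the map with the larger cell, and compare the other map with translated copies of itself.

**Lemma 4.5.** *For all $P,P'\in\mathcal P_\ell$, there is an averaging operator $S$ such that $SF=F+O(\rho)$ on $\mathbf B$ for all $F\in\mathcal U:=(\mathcal E\circ P)\cup(\mathcal E\circ P')$.*

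**Proof** – If $\ell=p$, the identity is an averaging operator by (4.4). If $\ell<p$ and $R_P(0)=R_{P'}(0)$, use Lemmas 4.3 and 4.4. By symmetry, we may now assume that $\ell<p$ and $R_P(0)<R':=R_{P'}(0)$.

Then $R_0=\omega^{1/2}<R'$, and all singular values of $DP'(0)$ are at least $R'$. So $P'$ is exactly affine in its chart. Let $T_v$ denote the translations of that chart. Decompose the random vector of the cell of $P'$ as $s+s^\perp$, with $s$ in the kernel of $DP'(0)$ and $s^\perp$ orthogonal to it. The vector $s$ ranges over a cube $\Sigma$ centered at $0$ in that kernel, and

$$|s^\perp|\le C\theta^2\omega/R'\le C\theta^2R_0. \tag{4.7}$$

For $s\in\Sigma$, on a ball $B(0,cR')$,

$$P'\circ T_s=P',\qquad\|DT_s-\mathrm{Id}\|\le C\theta. \tag{4.8}$$

Put $R_s=R_P(T_s(0))$. The bound on $DT_s$ has two consequences.

- If $R_s\le R'$, then $P\circ T_s$ has a cell of size $R_s$. Compose the chart of Lemma 4.4 at $y=T_s(0)$ with $T_s-y$, keep $M$ and $t$, and reduce $c$.
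- If the maps of an averaging operator $S$ send $\mathbf B$ into $B(0,C\theta R')$, then $F\mapsto S(F\circ T_s)$ is an averaging operator.

*Step 1: moving along a level set of $P'$.* Let $s\in\Sigma$ satisfy $R_{us}\le R'$ for all $u\in[0,1]$. We claim that there is an averaging operator $S_s$ with

$$F-F\circ T_s=S_sF+O(\rho)\quad\text{on }\mathbf B,\qquad F\in\mathcal U. \tag{4.9}$$

Fix an integer $q$, independent of $\rho$, with $\theta^q\le\omega^{1/2}$. The function $u\mapsto R_{us}$ is continuous with values in $[\omega^{1/2},1]$. So there are points $u_0=0,u_1,\dots,u_q=1$ of $[0,1]$ at which its values form a geometric progression, with ratio in $[\theta,1/\theta]$. Write $T^i=T_{u_is}$. Lemma 4.3, applied to $P\circ T^{i-1}$ and $P\circ T^i$, gives an operator $S^i$ such that

$$F\circ T^{i-1}-F\circ T^i=S^i\big(F\circ T^{i-1}-F\circ T^i\big)+O(\rho)$$

for $F\in\mathcal E\circ P$. The same identity holds for $F\in\mathcal E\circ P'$, because the difference then vanishes by (4.8). Summing over $i$ proves (4.9).

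*Step 2: the case where $R_s\ge R'$ for some $s\in\Sigma$.* Shortening $s$, we may assume that $R_s=R'$ and that $R_{us}\le R'$ on $[0,1]$. Lemma 4.3, applied to $P\circ T_s$ and $P'=P'\circ T_s$, gives an operator $S'$ with $F\circ T_s=S'(F\circ T_s)+O(\rho)$ for $F\in\mathcal U$. Adding (4.9) proves the lemma in this case.

*Step 3: the case where $R_s<R'$ for all $s\in\Sigma$.* Fix $s$ and $s^\perp$. Apply Lemma 4.2 to $F\circ T_s$ at radius $cR_s$, taking $A_t$ from the cell of $P\circ T_s$ and $B_{t'}=T_{s^\perp}$. The vector $s^\perp$ is short enough by (4.7). The hypothesis of part (ii) follows from (4.6), applied to $A_t$ if $F\in\mathcal E\circ P$ and to $T_{s^\perp}$ if $F\in\mathcal E\circ P'$.

Take the expectation over $t$ in (4.1). By Lemma 4.2(i), the second sum becomes an averaging operator $S_{s,s^\perp}$ applied to $F\circ T_s$. Together with (4.9), this gives

$$F=S_sF+S_{s,s^\perp}(F\circ T_s)+\sum_{j=1}^Nb_j\,F\circ T_{s+js^\perp}+O(\rho).$$

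Now take the expectation over $(s,s^\perp)$. All choices can be made measurably, using first hitting times for $u_1,\dots,u_{q-1}$ and a Borel choice of singular vectors. The first two terms give mixtures of averaging operators. The third also gives an averaging operator, because $s+s^\perp$ is spread and the linear map $s+s^\perp\mapsto s+js^\perp$ does not shrink distances. □

#### Construction of the kernel

Let $\phi$ be a bounded function, supported in the real unit ball, with $\int\phi\,\pi=\pi(0)$ for every polynomial $\pi$ of degree at most $N$. Put $\tau_j=\theta^j\tau_0$ and $\phi_j=\tau_j^{-p}\phi(\cdot/\tau_j)$. Let $J\ge0$ be the first index with $\tau_J\le\omega$, so that $J\le C$.

Let $f=g\circ h\in\mathcal F_\ell(0,P)$. The argument for $P'$ is identical and uses the same operators.

Compose the Taylor polynomial of $g$ at $h(0)$ with that of $h$ at $0$. The result has degree at most $\beta\gamma$, and it approximates $f$ on $\{|x|\le\tau_J\}$ within $C(\tau_J^{\beta(\gamma\wedge1)}+\tau_J^\gamma)\le C\rho$. Hence

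$$f(0)=\int\phi_0f+\sum_{j<J}\int\chi_jf+O(\rho),\qquad\chi_j=\phi_{j+1}-\phi_j. \tag{4.10}$$

Fix $j<J$, take $\tau=\tau_j$, and let $S$ be the operator of Lemma 4.5 at this scale. Put $F=g_{1/\omega}\circ P$, where $g_\lambda$ is defined in the Appendix. By (A.2), $F/C\in\mathcal E\circ P$. We claim that, for each map $\Phi$ of $S$ and for the identity map,

$$\Big|\int\chi_j\cdot(f-F)\circ\Phi\Big|\le C\theta^{-\beta}\rho. \tag{4.11}$$

All the points involved lie within $Cw$ of the origin. There, $|h-P|\le Cw^\gamma$ by Taylor's formula and (4.4). If $\beta\le1$, then $w^\gamma=\omega$, so $|f-F|\le C\rho$ by (A.1), and (4.11) follows.

Suppose that $\beta>1$. Put $\lambda=\theta/\tau\ge1$, and let $Q$ be the Taylor polynomial of $h$ at $\Phi(0)$. Write

$$\begin{aligned}f-F={}&\big[(g-g_\lambda)\circ h-(g-g_\lambda)\circ P\big]+\big[(g-g_{1/\omega})\circ P\big]\\&+\big[g_\lambda\circ h-g_\lambda\circ Q\big]+\big[g_\lambda\circ Q-g_\lambda\circ P\big].\end{aligned}$$

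By (A.1), the first bracket is at most $C\lambda^{1-\beta}w^\gamma=C\theta^{1-\beta}\rho$, and the second is at most $C\rho$. On the image of $\{|x|\le\tau\}$ under $\Phi$, the third is at most $C\tau^\gamma\le C\rho$.

The fourth, composed with $\Phi$, is holomorphic on $B(0,\tau/\theta)\subset\mathbf B$. It is bounded there by $C$, by (A.2), since the imaginary parts of $Q\circ\Phi$ and $P\circ\Phi$ are $O(1/\lambda)$. On $B(0,\tau)$ it is therefore within $C\theta^{N+1}$ of a polynomial of degree $N$, whose integral against $\chi_j$ is zero. As $\int|\chi_j|\le C$, this proves (4.11).

Using (4.11), then Lemma 4.5, then (4.11) again, we obtain

$$\int\chi_jf=\int\chi_j\,Sf+O(\theta^{-\beta}\rho)=\int K_jf+O(\theta^{-\beta}\rho),$$

where

$$K_j(y)=\int\chi_j(\Phi^{-1}(y))\,|\det D\Phi^{-1}(y)|\ \nu(\mathrm d\Phi).$$

The integrand is taken to be zero outside the image of $\Phi$. It vanishes unless $|y-\Phi(0)|\le2\tau$, and it is bounded by $C(\theta\tau)^{-p}$. Since $S$ is an averaging operator,

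$$\int|K_j|\le C,\qquad\sup|K_j|\le C\theta^{-3p}\rho^{-\kappa}.$$

Moreover, $\kappa\ge\max\{p/\gamma,\,p/(\beta\gamma),\,p/(2\beta)\}$, so (4.3) gives $\sup|\phi_0|\le C\theta^{-2p}\rho^{-\kappa}$.

Set $K_{P,P'}=\phi_0+\sum_{j<J}K_j$. This function depends neither on $f$ nor on $x_0$, and it is supported within $C\omega^{1/\gamma}$ of the origin. By (4.10), its bias is $O(\theta^{-\beta}\rho)$. For small $\rho$, both $C\theta^{-3p}$ and $C\theta^{-\beta}$ are at most $\rho^{-\epsilon}$, which completes the proof. □

### 4.2 Proof of Theorem 3.1

Write $\kappa=\kappa_\ell$, $\upsilon=\upsilon_{n,\ell}$ and $D=\rho^{-\kappa-\epsilon}$. Constants may now also depend on $\delta$, $A$ and $\mu_0$.

Uniformly in $\sigma$, we have $n^{-1/\kappa}\le\rho\le n^{-1/(2\kappa+4)}$. For large $n$, Proposition 2.1 therefore applies, and a kernel centered in $\mathcal X_i$ is supported in $\mathcal X_{i-1}$. The choice of $\epsilon$ gives

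$$\rho^{1-\epsilon}\le n^{2\delta}\upsilon,\qquad\frac{D\ln n}n\le\frac{n^{-\delta\kappa/2}}{n\upsilon^\kappa}. \tag{4.12}$$

Let $E_i=\sup_{\mathcal X_i}|\hat r^{(i)}-r|$, and condition on the blocks preceding block $i$. The statistic $\hat m_{P,P'}(x_0)$ is unbiased for $\int K_{P,P'}(x-x_0)r(x)\,\mathrm dx$. By (a), (b) and the bounds on the kernel, each summand $Z$ in its definition satisfies

$$\mathbb E|Z|^q\le q!\,C^qD^{q-1}(\sigma+E_{i-1})^q,\qquad q\ge2.$$

There are at most $n^C$ triples $(x_0,P,P')$. By Bernstein's inequality, with probability at least $1-n^{-A}/I$, all these statistics deviate from their means by at most

$$C(\sigma+E_{i-1})\sqrt{D\ln n/n}\le Cn^{-\delta\kappa/4}(\upsilon+E_{i-1}).$$

Here we used (4.12), together with $n\upsilon^\kappa\ge1$ and $n\upsilon^{2+\kappa}\ge\sigma^2$.

Work on this event. Given $x_0\in\Gamma_i$, choose $P_*$ with $r\in\mathcal F_\ell(x_0,P_*)$. Then

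$$\min_P\hat m_{P,P_*}(x_0)\le\min_P\max_{P'}\hat m_{P,P'}(x_0)\le\max_{P'}\hat m_{P_*,P'}(x_0).$$

Every statistic in the two outer expressions has bias at most $\rho^{1-\epsilon}$ as an estimate of $r(x_0)$. Truncation does not increase the error. Passing to the nearest grid point adds $O(\rho)$, since $|r(x)-r(x')|\le C|x-x'|^{(\beta\wedge1)(\gamma\wedge1)}$. Thus

$$E_i\le Cn^{2\delta}\upsilon+Cn^{-\delta\kappa/4}E_{i-1}.$$

With probability at least $1-n^{-A}$, this holds at all $I$ stages. Since $E_0\le L$ and $n^{-I\delta\kappa/4}\le n^{-1/\kappa}\le\upsilon$, we then have $E_I\le Cn^{2\delta}\upsilon$. This is the first assertion. The second follows by taking $A\ge1/\kappa$, because $E_I\le2L$ always. □

### 4.3 Proof of Theorem 3.2

For small $\rho$, we construct $f_0,f_1\in\mathcal F_\ell$ such that

$$|f_1(0)-f_0(0)|\ge c\rho,\qquad\sup|f_1-f_0|\le C\rho,\qquad\operatorname{vol}\{f_1\ne f_0\}\le C\rho^{\kappa_\ell}. \tag{4.13}$$

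In any Euclidean space, let $\varphi$ denote a smooth function with values in $[0,1]$, supported in the open unit ball, with $\varphi(0)=1$. Let $\mathbf e$ be the first basis vector of $\mathbb R^\ell$, and let $c_1$, and then $c_2$, be small constants. For $0<w\le1$, the maps

$$h_0(x)=\tfrac L{12}(x_1,\dots,x_\ell),\qquad h_1(x)=h_0(x)+c_1w^\gamma\varphi(x/w)\,\mathbf e$$

are admissible features. We use three pairs. For $\ell=1$, the first two give the exponent (1.3) of Juditsky, Lepski and Tsybakov (2009).

1. Take $w=\rho^{1/\gamma}$, $g(u)=c_2\sin u_1$ and $f_i=g\circ h_i$. The two functions differ on a set of volume $O(\rho^{p/\gamma})$.

2. Take $w=\omega^{1/\gamma}$, $g(u)=c_2\rho\,\varphi(u/(c_1\omega))$ and $f_i=g\circ h_i$. Then $f_0(0)=c_2\rho$ and $f_1(0)=0$. The functions differ only where $|x|<w$ and $|h_0(x)|\le2c_1\omega$. This set has volume at most $C\min\{\omega^{p/\gamma},\omega^{\ell+(p-\ell)/\gamma}\}$.

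3. Take $f_0=0$ and $f_1=g\circ h$, where $g(u)=c_2\rho\,\varphi(u/\omega)$ and
$$h(x)=c_1\big(x_1,\dots,x_{\ell-1},\ x_\ell^2+\dots+x_p^2\big).$$
The support of $f_1$ has volume at most $C\omega^{\ell-1+(p-\ell+1)/2}=C\omega^{(p+\ell-1)/2}$.

Each pair satisfies the first two conditions of (4.13), and by (2.1) at least one satisfies the third.

Take that pair, with independent $\mathcal N(0,\sigma^2)$ errors. The total variation distance between the two sample laws is at most $Cn\rho^{\kappa_\ell}$, by considering whether a design point falls in $\{f_0\ne f_1\}$. If $\sigma>0$, Pinsker's inequality also bounds it by $C(n\rho^{2+\kappa_\ell}/\sigma^2)^{1/2}$. When $\rho$ is a small constant multiple of $\upsilon_{n,\ell}$, one of these bounds is at most $1/2$. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) concludes the proof. □

### 4.4 Proof of Theorem 3.3

For the lower bound, use the first two pairs of Section 4.3. Since $\gamma>1$, the Jacobians of $h_0$ and $h_1$ have singular values at least $L/24$ when $c_1$ is small.

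For the upper bound, keep only those $P\in\mathcal P_\ell$ for which $DP(0)$ has all its singular values at least $a_0/2$. For small $\rho$, their local models cover the class. In Section 4.1, take

$$\kappa=\kappa_\ell^\circ,\qquad\tau_0=\theta^2(\rho\wedge\omega)^{1/\gamma},\qquad R_0=w.$$

The inequalities (4.4) still hold. Since $w\le a_0/2$ for small $\rho$, we have $R_P(0)=R_{P'}(0)=w$. So only the case $R=w$ of Lemma 4.4 is needed, and Lemma 4.5 follows directly from Lemma 4.3 (or from (4.4) if $\ell=p$). The bound on $\phi_0$ holds because $\kappa^\circ_\ell\ge\max\{p/\gamma,p/(\beta\gamma)\}$ when $\gamma>1$.

The fourth term of $\kappa_\ell$ was used nowhere else. Proposition 2.1 thus holds with $\kappa^\circ_\ell$ for these polynomials, and Section 4.2 applies unchanged. □

### 4.5 Proof of Theorem 3.4

Let $\rho=n^{-1/(2+\kappa_\ell)}$ and $\epsilon>0$. Apply rule (2.2) once, on a grid of $[-1,1]^p$ as in Section 2.3, with

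$$\hat m_{P,P'}(x_0)=\int K_{P,P'}(x-x_0)\,\mathrm dZ(x).$$

These are polynomially many Gaussian variables, each of variance at most $C\rho^{-\kappa_\ell-\epsilon}/n=C\rho^{2-\epsilon}$. As in Section 4.2, the risk is at most $C(\rho^{1-\epsilon}+\rho^{1-\epsilon/2}\sqrt{\ln n})$, and $\epsilon$ is arbitrary.

For the lower bound, the pair (4.13) has Kullback–Leibler divergence at most $Cn\rho^{2+\kappa_\ell}$. Replace $\rho$ by a small multiple of itself and apply Le Cam's inequality. □

### 4.6 Proof of Theorem 3.5

Let $r\in\mathcal F_d$, so that $r\in\mathcal F_k$ for all $k\ge d$. By Theorem 3.1, for large $n$, the event

$$\|\hat r_k-r\|_*\le n^{3\delta}\upsilon_{n,k}\quad\text{for all }k\ge d$$

has probability at least $1-pn^{-1/\kappa_1}$. Since $\upsilon_{n,k}$ is nondecreasing in $k$, we have $\hat d\le d$ on this event. Hence

$$\|\hat r-r\|_*\le\|\hat r_{\hat d}-\hat r_d\|_*+\|\hat r_d-r\|_*\le3n^{3\delta}\upsilon_{n,d}.$$

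The complementary event contributes at most $2Lp\,n^{-1/\kappa_1}\le2Lp\,\upsilon_{n,d}$ to the risk. □

## A Appendix: approximation by entire functions

Let $\varpi$ be a real Schwartz function on $\mathbb R^\ell$ whose Fourier transform is supported in the unit ball and equals $1$ near the origin. For $\|g\|_\beta\le L$ and $\lambda\ge1$, set $g_\lambda=g*\lambda^\ell\varpi(\lambda\,\cdot)$.

The function $\varpi$ has integral $1$, and all its other moments vanish. Taylor's formula gives

$$\sup|g-g_\lambda|\le C\lambda^{-\beta},\qquad\text{and, if }\beta>1,\qquad\sup|\nabla g-\nabla g_\lambda|\le C\lambda^{1-\beta}. \tag{A.1}$$

By the Paley–Wiener theorem, $\varpi$ is entire and $|\varpi(z)|\le C(1+|z|)^{-\ell-1}e^{|\operatorname{Im}z|}$. Hence $g_\lambda$ is entire, and

$$|g_\lambda(z)|\le Ce^{\lambda|\operatorname{Im}z|},\qquad z\in\mathbb C^\ell. \tag{A.2}$$
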